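\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}

\title{A Tauberian theorem for the uniform value of zero-sum stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a zero-sum stochastic game with a uniform value, each player has strategies that are $\eps$-optimal for all small discount factors at once. We prove the converse for games with finite state space, compact action sets and separately continuous data, when the hypothesis holds at every initial state. In this setting the discount factors $2^{-l}$ suffice, and discounting can be replaced by the dilations of any bounded nonincreasing density. Moreover, the uniform value exists if and only if the discounted Shapley equation has approximate sub- and supersolutions of bounded variation arbitrarily close to a common vector, which is a converse to the Mertens--Neyman theorem. With a countable state space the Tauberian theorem fails, even when all estimates are uniform in the initial state: a uniform value for one such density always implies a uniform value for another if and only if the second lies in the closed convex hull of the dilations of the first.
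\end{abstract}

\section*{Introduction}

In a zero-sum stochastic game (Shapley \cite{S53}), the actions of two players determine at each stage a payoff and the law of the next state. Denote by $v_n$ the value when payoffs are averaged over $n$ stages, and by $v_\lambda$ the value when stage $m$ has weight $\lambda(1-\lambda)^{m-1}$. Long games raise two questions. The first is whether these values converge. The second is whether the limit can be secured without knowing $n$ or $\lambda$. The game has a \emph{uniform value} $v$ if, for every $\eps>0$, each player has one strategy that guarantees $v$ up to $\eps$ in all sufficiently long $n$-stage games. It has a \emph{discounted uniform value} if the same holds for all sufficiently small $\lambda$, in the spirit of Blackwell \cite{B62}.

For the first question, the choice between the two means is known to be immaterial. Both families converge in finite games (Bewley and Kohlberg \cite{BK76}), and both may diverge when action sets are compact (Vigeral \cite{V13}). Ziliotto \cite{Z16} proved that, on a general state space, uniform convergence of either family forces uniform convergence of the other to the same limit. The one-player case is due to Lehrer and Sorin \cite{LS92}, and related results appear in Khlopin \cite{K18} and Ziliotto \cite{Z18}.

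Less is known about the second question. Mertens and Neyman \cite{MN81} proved that the uniform value exists when $\lambda\mapsto v_\lambda$ has bounded variation. This covers finite games and the games with definable Shapley operator of Bolte, Gaubert and Vigeral \cite{BGV15}. Uniform convergence alone is not enough, even with one player (Monderer and Sorin \cite{MS93}). A uniform value is always a discounted uniform value, because an Abel mean is an average of Ces\`aro means. The converse is the Tauberian problem studied here. The closest result is that of Khlopin \cite{K18b}, who transfers the asymptotic optimality of one fixed strategy between the two families under a dynamic programming hypothesis. In general, however, uniformly good strategies are only $\eps$-optimal and depend on the whole history, so that what they guarantee satisfies no recursive equation on the state space.

We obtain two results. The first (Theorem \ref{main}) concerns games with finitely many states in which the one-shot games have a value, for instance games with compact action sets and separately continuous data. If the discounted uniform value exists at every initial state, then so does the uniform value. The same holds when the weights are the dilations of any bounded nonincreasing density. It is enough to consider a set of dilation factors with bounded ratios, and this condition on the set is necessary (Proposition \ref{gaps}). The proof also characterizes the existence of the uniform value in terms of the Shapley operator: the condition of Mertens and Neyman, stated for approximate solutions, is necessary as well as sufficient.

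The second result (Theorem \ref{counter}) shows that uniformity in the initial state, the hypothesis of \cite{LS92,Z16}, cannot replace finiteness. We construct a game with countably many states, two actions per player and perfect information that has a discounted uniform value, uniformly in the initial state, but no uniform value. In fact, on countable state spaces, the only valid implications between the uniform values attached to two densities are those obtained by averaging. We do not treat hypotheses made at a single initial state, or finite games with signals.

Section \ref{op} contains the part of the argument that involves only operators. Section \ref{app} proves the Tauberian theorem. Section \ref{part} discusses particular cases, and Section \ref{ex} is devoted to the example.

\section{Monotone nonexpansive operators}\label{op}

Let $K$ be a finite set with $d$ elements. Equip $\R^K$ with the uniform norm and the product order, and let $(e_k)$ be its canonical basis. Let $\Psi:\R^K\to\R^K$ be order preserving and commute with the addition of constants, so that it is nonexpansive. We suppose that it satisfies Assumption 1 of \cite{Z16} with constant $1$:
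\[
\|\lambda\Psi(\lambda^{-1}f)-\mu\Psi(\mu^{-1}f)\|\le|\lambda-\mu|\qquad(\lambda,\mu\in(0,1],\ f\in\R^K).
\]
Fix $v\in[-1,1]^K$.

\begin{definition}\label{reg}
The vector $v$ is \emph{regular from below} if for every $\eps>0$ there exist $\lambda_0>0$ and a map $\lambda\in(0,\lambda_0]\mapsto w_\lambda\in\R^K$ of bounded variation such that
\[
\|w_\lambda-v\|\le\eps\qquad\text{and}\qquad w_\lambda\le\lambda\Psi((1-\lambda)\lambda^{-1}w_\lambda)+\eps\lambda .
\]
It is \emph{regular from above} if the same holds with $w_\lambda\ge\lambda\Psi((1-\lambda)\lambda^{-1}w_\lambda)-\eps\lambda$.
\end{definition}

It is convenient to work with $F_\lambda(u):=\lambda\Psi(\lambda^{-1}u)-\lambda v$, which is $2$-Lipschitz in $\lambda$.

\begin{definition}
Let $\eta\in(0,1/2]$ and $\lambda_l:=(1-\eta)^l$. An \emph{$\eta$-chain} is a sequence $(u_l)_{l\ge l_0}$ in $\R^K$ such that
\[
\sum_l\|u_{l+1}-u_l\|<\infty,\qquad\|u_l-v\|\le\eta,\qquad u_l\le F_{\lambda_l}(u_l)+\eta\lambda_l .
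\]
\end{definition}

\begin{lemma}\label{chain}
The vector $v$ is regular from below if and only if there is an $\eta$-chain for every $\eta\in(0,1/2]$.
\end{lemma}

\begin{proof}
For $u=(1-\lambda)w$ we have
\[
\lambda\Psi((1-\lambda)\lambda^{-1}w)-w=F_\lambda(u)-u+\lambda(v-w).
\]
Given $(w_\lambda)$ for $\eps=\eta/2$, the vectors $u_l:=(1-\lambda_l)w_{\lambda_l}$ with $l$ large therefore form an $\eta$-chain. Conversely, given an $\eta$-chain, set $w_\lambda:=u_l/(1-\lambda)$ for $\lambda\in(\lambda_{l+1},\lambda_l]$. Then $F_\lambda(u_l)-u_l\ge-3\eta\lambda_l\ge-6\eta\lambda$, and $\|w_\lambda-v\|\le2\eta$ for small $\lambda$. Definition \ref{reg} holds with $\eps=8\eta$.
\end{proof}

The next object is the obstruction to the existence of a chain. In a game it will be read as a list of instructions for the minimizer.

\begin{definition}
An \emph{$\eta$-descent} consists of states $k^1,\dots,k^N$, rates $\mu_1\ge\dots\ge\mu_N>0$ and vectors $u^1,\dots,u^{N+1}$ such that $u^{N+1}=v$ and, for $r\le N$,
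\[
u^r=u^{r+1}-\eta\mu_re_{k^r},\qquad F_{\mu_r}(u^{r+1})(k^r)<u^r(k^r).
\]
Its \emph{depth} is $\|v-u^1\|$.
\end{definition}

Summing over the coordinates gives an estimate that depends on the finiteness of $K$:
\begin{equation}\label{mass}
\eta\sum_{r=1}^N\mu_r\le d\,\|v-u^1\|.
\end{equation}

\begin{proposition}\label{alt}
Suppose that there is no $\eta$-chain. Then for all $\delta\in(0,\eta]$ and $\bar\mu>0$, there is an $\eta$-descent with $\mu_1\le\bar\mu$ and depth in $[\delta,2\delta]$.
\end{proposition}

\begin{proof}
Choose $l_0$ with $\lambda_{l_0}\le\min(\bar\mu,\delta)$. For $L\ge l_0$, start from $u=v$ and treat the indices $l=L,L-1,\dots,l_0$ in this order. As long as some $k$ satisfies $F_{\lambda_l}(u)(k)<u(k)-\eta\lambda_l$, lower $u(k)$ by $\eta\lambda_l$. When no such $k$ remains, set $u^L_l:=u$ and go to the next index.

If $\|v-u\|$ reaches $\delta$ for some $L$, stop at that moment. The moves made so far, read backwards, form the required descent. Otherwise every loop terminates, and for every $L$ we get
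\[
v-\delta\le u^L_{l_0}\le\dots\le u^L_L\le v,\qquad u^L_l\le F_{\lambda_l}(u^L_l)+\eta\lambda_l .
\]
A diagonal extraction yields an infinite sequence with the same properties. It is monotone and bounded in $\R^K$, so it has finite variation. It is thus an $\eta$-chain, a contradiction.
\end{proof}

\section{Application to zero-sum stochastic games}\label{app}

\subsection{Model and statement}

A stochastic game is given by a state space $K$ and action sets $I$ and $J$, all Borel subsets of Polish spaces, a Borel transition $q:K\times I\times J\to\Delta(K)$ and a Borel payoff $g:K\times I\times J\to[-1,1]$. At stage $m$, both players know the history $(k_1,i_1,j_1,\dots,k_m)$ and choose $i_m$ and $j_m$ simultaneously. Player 1 receives $g_m:=g(k_m,i_m,j_m)$ from Player 2, and $k_{m+1}$ has law $q(k_m,i_m,j_m)$. Strategies $\sigma$ and $\tau$ are Borel behavioral strategies. By Kuhn's theorem, finite mixtures of them may also be used (see Aumann \cite{A64}). A \emph{stopping time} is a stage $T$ such that the event $\{T=m\}$ is determined by the history at stage $m$.

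A \emph{density} is a bounded nonincreasing function $\theta:(0,\infty)\to\R_+$ with integral $1$. We write $\bar\theta:=\sup\theta$. For $s>0$, set
\[
\theta^s_m:=\int_{(m-1)/s}^{m/s}\theta(x)\,dx,\qquad
\gamma^{k}_{\theta,s}(\sigma,\tau):=\E^k_{\sigma,\tau}\Big(\sum_{m\ge1}\theta^s_mg_m\Big).
\]

\begin{definition}
Let $S\subset(0,\infty)$ be unbounded and let $v:K\to[-1,1]$ be Borel. A strategy $\sigma$ is \emph{$\eps$-optimal} if there is $s_0$ such that $\gamma^k_{\theta,s}(\sigma,\tau)\ge v(k)-\eps$ for all $k$, all $\tau$ and all $s\in S$ with $s\ge s_0$. The definition for Player 2 is symmetric. We call $v$ the \emph{$\theta$-uniform value along $S$} if both players have $\eps$-optimal strategies for every $\eps>0$. When $S=(0,\infty)$ we omit it.
\end{definition}

The \emph{uniform value} corresponds to $\theta=\mathbf 1_{(0,1]}$ and $S=\N^*$. The \emph{discounted uniform value} corresponds to $\theta(x)=e^{-x}$, with $\lambda=1-e^{-1/s}$. The threshold $s_0$ is required to be independent of the initial state, which is automatic when $K$ is finite.

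\begin{remark}\label{abelian}
The sequence $\theta^s$ is a convex combination of the $n$-stage averages, with coefficients $n(\theta^s_n-\theta^s_{n+1})$. The coefficients with $n\le A$ sum to at most $A\bar\theta/s$, and those with $n>A$ sum to at most $2\sum_{m>A/2}\theta^s_m$. In particular, a uniform value is a $\theta$-uniform value for every density $\theta$. This is classical (see Neyman and Sorin \cite{NS10}).
\end{remark}

We say that $S$ has \emph{bounded ratios} if there is $C\ge1$ such that $[x,Cx]$ meets $S$ for all large $x$. For $(x,y)\in\Delta(I)\times\Delta(J)$, denote by $g(k,x,y)$ the expected payoff in state $k$, and by $\E^k_{x,y}(f)$ the expectation of $f$ at the next state.

\begin{assumption}\label{fin}
The set $K$ is finite, and for all $f\in\R^K$ and $k\in K$,
\[
\Psi(f)(k):=\sup_{x\in\Delta(I)}\inf_{y\in\Delta(J)}\{g(k,x,y)+\E^k_{x,y}(f)\}
=\inf_{y\in\Delta(J)}\sup_{x\in\Delta(I)}\{g(k,x,y)+\E^k_{x,y}(f)\}.
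\]
\end{assumption}

The Shapley operator $\Psi$ then satisfies the hypotheses of Section \ref{op}, and $F_\lambda(u)(k)$ is the value of the one-shot game with payoff $\lambda(g(k,x,y)-v(k))+\E^k_{x,y}(u)$.

\begin{theorem}\label{main}
Let $\theta$ be a density, let $S$ have bounded ratios, and let $v\in[-1,1]^K$. Under Assumption \ref{fin}, the following are equivalent:
\begin{enumerate}[(a)]
\item $v$ is the $\theta$-uniform value along $S$.
\item $v$ is the uniform value.
\item $v$ is regular from below and from above.
\end{enumerate}
\end{theorem}

Remark \ref{abelian} gives $(b)\Rightarrow(a)$. We prove three lemmas, and then the two other implications.

\subsection{Properties of $\eps$-optimal strategies}

In this subsection $K$ is arbitrary, $S$ has bounded ratios with constant $C$, and $v$ is the $\theta$-uniform value along $S$. Each lemma also holds with the roles of the players exchanged.

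\begin{lemma}\label{keep}
If $\sigma$ is $\eps$-optimal, then $\E^k_{\sigma,\tau}\,v(k_T)\ge v(k)-\eps$ for all $k$, all $\tau$ and every bounded stopping time $T$.
\end{lemma}

\begin{proof}
Let $T\le N$. Player 2 follows $\tau$ before $T$, and starts an $\eps'$-optimal strategy at stage $T$. The first $T-1$ stages weigh at most $N\theta^s_1$. Shifting $\theta^s$ by $T-1$ stages changes it by at most $N\theta^s_1$ in $\ell^1$. Thus, for large $s\in S$,
\[
v(k)-\eps\le\E^k_{\sigma,\tau}\,v(k_T)+\eps'+2N\bar\theta/s .
\]
Let $s\to\infty$ and then $\eps'\to0$.
\end{proof}

The second lemma reads nonincreasing weights as the tail of a random duration, as in \cite{NS10}, and uses this duration as a private restart time.

\begin{lemma}\label{window}
For every $\eps>0$ and all large $n$, Player 2 has a strategy $\tau_n$ such that, for all $k$, all $\sigma$ and all $t\le n$,
\[
\E^k_{\sigma,\tau_n}\sum_{m=1}^t(g_m-v(k))\le\eps n .
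\]
In particular, the upper and lower values of the $n$-stage game converge uniformly to $v$.
\end{lemma}

\begin{proof}
Fix $\alpha\in(0,1/2)$ and $L>1$ with $\int_{L-1}^\infty\theta\le\alpha$. Put $A:=4\bar\theta CL/\alpha$, and let $\tau$ be $\eps'$-optimal, where $\eps':=\min(\alpha,\alpha/A)$. For large $n$, choose $s\in S$ with $\alpha n/(CL)\le s\le\alpha n/L$. Let $U_1,U_2,\dots$ be independent copies of an integer variable $U\le Ls$ such that
\[
\Pb(U\ge m)=\theta^s_m/\theta^s_1\qquad(1\le m\le Ls).
\]
Then $\E U\ge1/(2\theta^s_1)\ge s/(2\bar\theta)$. Under $\tau_n$, Player 2 draws these variables privately, cuts time into consecutive blocks of lengths $U_1,U_2,\dots$, and restarts $\tau$ at the first stage $B_i$ of each block.

Let $\nu$ be the number of blocks with $B_i\le t$. Their total length is at most $2n$. Wald's identity gives $\E\nu\cdot\E U\le2n$, hence $\E\nu\le A$.

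Condition on everything that precedes block $i$. On $\{U_i\ge m\}$, the first $m$ stages of the block have the same law as if $\tau$ were never interrupted. The expected sum of $g_m-v(k_{B_i})$ over the block is therefore at most
\[
(\eps'+2\alpha)/\theta^s_1\le6\alpha\,\E U .
\]
Over the $\nu$ blocks, these terms contribute at most $12\alpha n$.

Now condition on all the $U_i$. Lemma \ref{keep}, applied in each block, shows that $v(k_{B_i})$ has expectation at most $v(k)+(i-1)\eps'$. Hence
\[
\E\sum_{i\le\nu}U_i\,(v(k_{B_i})-v(k))\le2n\eps'\,\E\nu\le2\alpha n .
\]
Finally, at most $\alpha n$ stages of block $\nu$ come after $t$. The expectation in the statement is thus at most $16\alpha n$.
\end{proof}

The third lemma says that Player 2 cannot push the Ces\`aro mean well below $v$ unless he lets the expectation of $v(k_m)$ rise.

\begin{lemma}\label{test}
For every $\beta\in(0,1)$ there is $\rho>0$ such that every $\rho$-optimal $\sigma$ admits an integer $N_0$ with the following property. For all $k$, $\tau$, $N$ and every stopping time $T\le N+1$ that satisfies
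\begin{equation}\label{nogift}
\E^k_{\sigma,\tau}\,v(k_{m\wedge T})\le v(k)+\rho\qquad\text{for all }m,
\end{equation}
we have
\[
\E^k_{\sigma,\tau}\sum_{m<T}(g_m-v(k_m))\ge-\beta(N+N_0).
\]
\end{lemma}

\begin{proof}
Choose $x_0>0$ with $\theta(x_0)\ge(1-\beta/4)\bar\theta$, and set $\rho:=\beta x_0\bar\theta/(6C)$. It suffices to prove the bound $-\beta N$ for all large $N$. Choose $s\in S\cap[N/x_0,CN/x_0]$.

Take $L\ge1$ with $\int_L^\infty\theta\le\rho/4$. Let $n:=\lceil Ls\rceil$, and let $\tau_n$ be given by Lemma \ref{window} for $\eps=\rho/(4L\bar\theta)$. Suppose that Player 2 follows $\tau$ before $T$ and starts $\tau_n$ at stage $T$. Summation by parts shows that, given the history at $T$, the expectation of $\sum_{m\ge T}\theta^s_m(g_m-v(k_T))$ is at most $\theta^s_1\eps n+\rho/2\le\rho$. Since $\sigma$ is $\rho$-optimal,
\[
v(k)-\rho\le\E\sum_{m<T}\theta^s_m(g_m-v(k_m))+\sum_{m\ge1}\theta^s_m\,\E\,v(k_{m\wedge T})+\rho .
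\]
By (\ref{nogift}), the first term on the right is at least $-3\rho$. For $m\le N$ we have $s\theta^s_m/\bar\theta\in[1-\beta/4,1]$. Therefore
\[
\E\sum_{m<T}(g_m-v(k_m))\ge-3\rho s/\bar\theta-\beta N/2\ge-\beta N.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Assumption \ref{fin} is symmetric in the players, so we only consider Player 1 and regularity from below.

\medskip\noindent$\boldsymbol{(a)\Rightarrow(c)}$

\medskip
By Lemma \ref{chain}, it is enough to rule out that there is no $\eta$-chain for some $\eta\in(0,1/2]$. Suppose there is none. Let $\beta:=\eta/(8d)$, and let $\rho$ be given by Lemma \ref{test}. Choose $\delta\in(0,\eta]$ with $(2+4d/\eta)\delta\le\rho$. Let $\sigma$ be $\delta/4$-optimal, and let $N_0$ be the integer attached to it by Lemma \ref{test}.

Proposition \ref{alt} provides an $\eta$-descent with $\beta N_0\mu_1\le\delta/4$ and depth in $[\delta,2\delta]$. By (\ref{mass}),
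\[
M:=\sum_{r=1}^N\mu_r\le2d\delta/\eta .
\]
Take an initial state $k_1$ with $u^1(k_1)\le v(k_1)-\delta$. For each $r\le N$, choose $y^r\in\Delta(J)$ such that
\begin{equation}\label{instr}
\mu_r\big(g(k^r,x,y^r)-v(k^r)\big)+\E^{k^r}_{x,y^r}(u^{r+1})\le u^r(k^r)\qquad\text{for all }x\in\Delta(I).
\end{equation}

Player 2 reads the list once, skipping the instructions that do not concern the current state. Formally, $r_0:=0$, and at stage $m$ he plays $y^{r_m}$, where $r_m$ is the least $r\in(r_{m-1},N]$ with $k^r=k_m$. Let $T\le N+1$ be the first stage at which no such $r$ exists. From then on he plays arbitrarily. All expectations below refer to $\sigma$ and this strategy.

Skipped instructions do not modify the coordinate $k_m$. Hence $u^{r_{m-1}+1}(k_m)$ equals $u^{r_m}(k_m)$ if $m<T$, and equals $v(k_T)$ if $m=T$. By (\ref{instr}), the process
\[
Z_m:=\sum_{t<m}\mu_{r_t}(g_t-v(k_t))+u^{r_{m-1}+1}(k_m),
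\]
stopped at $T$, is a supermartingale with $Z_1=u^1(k_1)$. In particular,
\begin{equation}\label{upper}
\E\sum_{m<T}\mu_{r_m}(g_m-v(k_m))+\E\,v(k_T)\le v(k_1)-\delta .
\end{equation}
Moreover, $v(k_m)\le Z_m+2M+2\delta\le Z_m+\rho$ for $m\le T$. Thus every stopping time not exceeding $T$ satisfies (\ref{nogift}).

For $r\le N$, let $T_r$ be the first stage $m$ such that $m=T$ or $r_m>r$. It is a stopping time, and $T_r\le r+1$. Put $\mu_{N+1}:=0$. Summation by parts and Lemma \ref{test} give
\begin{align*}
\E\sum_{m<T}\mu_{r_m}(g_m-v(k_m))
&=\sum_{r=1}^N(\mu_r-\mu_{r+1})\,\E\sum_{m<T_r}(g_m-v(k_m))\\
&\ge-\beta\sum_{r=1}^N(\mu_r-\mu_{r+1})(r+N_0)\\
&=-\beta M-\beta N_0\mu_1\ \ge\ -\delta/2 .
\end{align*}
By Lemma \ref{keep}, $\E\,v(k_T)\ge v(k_1)-\delta/4$. Together these two bounds contradict (\ref{upper}).

\medskip\noindent$\boldsymbol{(c)\Rightarrow(b)}$

\medskip
This implication is the argument of Mertens and Neyman \cite{MN81} (see also Neyman \cite{N03}). We give it in full, because our solutions are approximate and may be discontinuous in $\lambda$.

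Let $\eta\le1/18$ and let $(u_l)$ be an $\eta$-chain. Set
\[
D_l:=3+\frac{\|u_l-u_{l-1}\|+\|u_{l+1}-u_l\|}{\eta\lambda_l}.
\]
The series $\sum\lambda_lD_l$ converges. After increasing $l_0$, we may assume $\sum_{l\ge l_0}\lambda_lD_l\le\eta$. Partition $[0,\infty)$ into consecutive intervals $A_l$, $l\ge l_0$, of lengths $D_l$. Put $\lambda(z):=\lambda_l$ on $A_l$, and
\[
h(z):=\int_z^\infty\lambda,\qquad p_l(z):=\eta\inf_{z'\in A_l}|h(z)-h(z')|,\qquad W(z,k):=\sup_{l\ge l_0}\{u_l(k)-p_l(z)\}.
\]
Then $0\le h\le\eta$ and $|W(z,k)-v(k)|\le\eta$. Crossing the whole of $A_l$ raises the penalty by $\eta\lambda_lD_l\ge\|u_{l\pm1}-u_l\|$. So for $z\in A_i$, the supremum is attained at some $l$ with $|l-i|\le1$, and then $|\lambda_l-\lambda(z)|\le2\eta\lambda(z)$. Likewise, for $|z'-z|\le3$,
\begin{equation}\label{slow}
|h(z)-h(z')-\lambda(z)(z'-z)|\le6\eta\lambda(z),\qquad|p_l(z')-p_l(z)|\le4\eta\lambda(z).
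\end{equation}

For each $l$ and $k$, choose $x=x_l(k)\in\Delta(I)$ such that
\[
\lambda_l(g(k,x,y)-v(k))+\E^k_{x,y}(u_l)\ge u_l(k)-2\eta\lambda_l\qquad\text{for all }y .
\]
Player 1 starts from $z_1:=0$. At stage $m$ he plays $x_l(k_m)$, where $l$ is the least index as above that attains $W(z_m,k_m)$. He then sets
\[
z_{m+1}:=\max\{0,\ z_m+g_m-v(k_m)+18\eta\}.
\]
Fix any strategy of Player 2. Write $\lambda:=\lambda(z_m)$, and let $\E_m$ be the expectation given the history at stage $m$. The choice of $x_l$ and (\ref{slow}) yield
\begin{align*}
\E_m W(z_{m+1},k_{m+1})&\ge\E_m u_l(k_{m+1})-p_l(z_m)-4\eta\lambda\\
&\ge W(z_m,k_m)-\lambda\,\E_m(g_m-v(k_m))-11\eta\lambda,\\
h(z_m)-h(z_{m+1})&\ge\lambda\,(g_m-v(k_m))+12\eta\lambda .
\end{align*}
Thus $Y_m:=W(z_m,k_m)-h(z_m)$ satisfies $\E_m(Y_{m+1}-Y_m)\ge\eta\lambda(z_m)$. Since $|Y_m-v(k_m)|\le2\eta$, we get
\[
\E\,v(k_m)\ge v(k_1)-4\eta,\qquad\E\,\#\{m:z_m=0\}\le3/(\eta\lambda_{l_0}).
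\]
Finally, $g_m-v(k_m)+18\eta\ge z_{m+1}-z_m-2\cdot\mathbf 1_{\{z_{m+1}=0\}}$. Summing over $m\le n$ gives
\[
\E\Big(\frac1n\sum_{m=1}^ng_m\Big)\ge v(k_1)-22\eta-\frac{6}{n\eta\lambda_{l_0}} .
\]
As $\eta$ is arbitrarily small, this proves $(b)$ and the theorem.

\section{Particular cases}\label{part}

\subsection{Compact action sets and finite state space}

Suppose that $K$ is finite, that $I$ and $J$ are compact metric, and that $g$ and $q$ are separately continuous in the actions. The minmax theorem gives Assumption \ref{fin}, and Theorem \ref{main} has the following consequence.

\begin{proposition}
In such a game, $v$ is the uniform value as soon as, for every $\eps>0$ and every initial state, each player has a strategy that guarantees $v$ up to $\eps$ for all large integers $l$ in one fixed family among the following:
\begin{enumerate}[(a)]
\item the games with discount factor $2^{-l}$;
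\item the games with $2^l$ stages;
\item the games in which stage $m$ has weight $l/((l+m-1)(l+m))$.
\end{enumerate}
\end{proposition}

The last family corresponds to $\theta(x)=(1+x)^{-2}$. Theorem \ref{main} also shows that two such games with the same Shapley operator either both have a uniform value or both lack one.

\subsection{Sparse sets of durations}

The hypothesis on $S$ cannot be weakened. The following game has the four-state structure of the known examples of oscillating values (Vigeral \cite{V13}, Ziliotto \cite{Z16b}, Sorin and Vigeral \cite{SV15}).

\begin{proposition}\label{gaps}
Let $S$ be unbounded and without bounded ratios. There is a game with four states, compact action sets and continuous data that has a $\theta$-uniform value along $S$ for every density $\theta$, but no uniform value.
\end{proposition}

\begin{proof}
For $i\ge1$, set $G_i:=2^i$, $y_i:=x_i/G_i$ and $x_{i+1}:=y_i/G_i$, starting from $x_1:=1/2$. Put $m_0:=1$, and choose integers $m_i\ge G_i^8m_{i-1}/x_{i+1}$ such that $S$ does not meet $[m_iG_i^{-4},m_iG_i^4]$.

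The states are $0,1,0^*,1^*$, with payoffs $0,1,0,1$. The last two are absorbing. Both action sets are $\N^*\cup\{\infty\}$. Player 1 controls state $0$: action $i$ leads to $1$ with probability $x_i$ and to $0^*$ with probability $G_i^2/m_i$. Player 2 controls state $1$: action $i$ leads to $0$ with probability $y_i$ and to $1^*$ with probability $1/(G_im_i)$. In all other cases the state is unchanged.

Call \emph{switch} a move between $0$ and $1$. For action $i$, the ratio of the probability of a switch to that of absorption is $m_ix_{i+1}$ for Player 1 and $m_ix_i$ for Player 2. Both ratios increase with $i$, and absorption occurs at most once. They therefore bound the expected number of switches that each player makes with actions at most $i$.

Let Player 2 play $i$ throughout the $m_i$-stage game. State $1^*$ is reached with probability at most $1/G_i$. Player 1 makes at most $2m_ix_{i+1}$ switches in expectation. The expected time in state $1$ is thus at most $(1+2m_ix_{i+1})/y_i\le3m_i/G_i$. Hence $v_{m_i}(0)\to0$.

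Now fix $i_0$, and let Player 1 play at stage $m$ the least $i\ge i_0$ with $m\le m_i/G_i^3$. From $0$ or $1$, state $0^*$ is reached with probability at most $2^{1-i_0}$. Let $i>i_0$ and
\begin{equation}\label{good}
G_{i-1}^3m_{i-1}\le n\le m_i/G_i^3 .
\end{equation}
In $n$ stages, Player 2 makes at most $ny_i+m_{i-1}x_{i-1}$ switches in expectation. The expected time in state $0$ is thus at most
\[
m_{i-1}+(1+ny_i+m_{i-1}x_{i-1})/x_i\le4n/G_{i-1}.
\]
So Player 1 guarantees $1-2^{1-i_0}-4/G_{i-1}$ for every $n$ in (\ref{good}). Each large $s\in S$ lies in $(G_{i-1}^4m_{i-1},m_i/G_i^4)$ for some large $i$. By Remark \ref{abelian}, the durations (\ref{good}) then carry a share $1-o(1)$ of $\theta^s$. The $\theta$-uniform value along $S$ therefore exists, and equals $1$ except at $0^*$. A uniform value would have to equal both $0$ and $1$ in state $0$.
\end{proof}

\section{An example}\label{ex}

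For a density $\theta$ and $s>0$, write $(D_s\theta)(x):=s^{-1}\theta(x/s)$.

\begin{theorem}\label{counter}
For two densities $\theta$ and $\theta'$, the following are equivalent:
\begin{enumerate}[(a)]
\item Every stochastic game with a $\theta$-uniform value has a $\theta'$-uniform value.
\item This holds for the games with countable state space, two actions per player and perfect information.
\item $\theta'$ belongs to the closed convex hull of $\{D_s\theta:s>0\}$ in $L^1$.
\end{enumerate}
In particular, some game as in $(b)$ has a discounted uniform value but no uniform value.
\end{theorem}

The last assertion follows because averages of exponential densities are convex, and $\mathbf 1_{(0,1]}$ is not an $L^1$ limit of convex functions. The implication $(a)\Rightarrow(b)$ is trivial. For $(c)\Rightarrow(a)$, suppose that $\theta'$ is within $\eps$ of a finite convex combination of the $D_{s_i}\theta$. Then $\gamma_{\theta',s}$ is within $\eps$ of the same combination of the $\gamma_{\theta,ss_i}$, and optimal strategies carry over. From now on we assume that $(c)$ fails, and construct a game that violates $(b)$.

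Here is the idea. Time is cut into periods of rapidly increasing lengths, each with a colour. For a small fee, Player 2 can draw a random colour, and Player 1 then suffers losses during the periods of that colour. The fee covers the expected loss as measured by $\theta$, but not as measured by $\theta'$. Player 1 can cancel the current colour at a price that is also small, though much larger than the fee. One cancellation protects him against an unfavourable initial state, which is why his guarantee is uniform in that state. However, he cannot afford to cancel after each draw. Player 2 draws until he gets the colour of the period he cares about, and times his draws so that Player 1 cannot tell whether he has stopped.

\medskip\noindent\textbf{Step 1. The shape of the losses.}

By the Hahn--Banach theorem, some $f\in L^\infty$ satisfies
\[
A:=\sup_{s>0}\int f\,D_s\theta\ <\ A':=\int f\,\theta' .
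\]
After an increasing affine change, we may assume $0\le f\le1$. Setting $f$ to zero outside a large compact subinterval of $(0,\infty)$ preserves the strict inequality. Every density is at most $1/x$ at $x$, so a small $L^1$ perturbation on this interval preserves it too. We may thus take $f$ continuous, with values in $[0,1]$ and support in $[1/H,H]$ for an integer $H\ge2$. Fix $B\in(A,A')$ and $\rho\in(0,1/2)$ such that $(1-\rho)A'>B$.

\medskip\noindent\textbf{Step 2. The game.}

Set $t_1:=1$, $n_l:=lHt_l$ and $t_{l+1}:=Hn_l$. \emph{Period} $l$ consists of the dates $t_l\le t<t_{l+1}$. Note that
\begin{equation}\label{supp}
f(t/n_l)>0\quad\Longrightarrow\quad l\,t_l<t<t_{l+1}.
\end{equation}
The periods are grouped into consecutive \emph{eras} $N=2,3,\dots$. Put $R=R(N):=\lfloor\rho N^2\rfloor$. The periods of era $N$ are labelled, in lexicographic order, by the elements
\[
(a_1,\dots,a_R,e)\in\{0,\dots,N\}^R\times\{1,\dots,N^2\}.
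\]
The last coordinate $e$ is the \emph{colour} of the period.

There are two absorbing states $\oplus$ and $\ominus$, with payoffs $1$ and $-1$. The other states are the pairs $(t,c)$, where $t$ is a date, say in period $l$ and era $N$, and $c\in\{0,\dots,N^2\}$. The payoff in $(t,c)$ is $-f(t/n_l)$ if $c$ is the colour of period $l$, and $0$ otherwise. The date increases by one at each stage until absorption.
\begin{itemize}
\item If $t=t_l$, Player 2 either passes or \emph{draws}. A draw leads to $\oplus$ with probability $B/N^2$. Otherwise it replaces $c$ by a uniform element of $\{1,\dots,N^2\}$.
\item At the other dates, Player 1 either passes or \emph{cancels}. A cancellation leads to $\ominus$ with probability $1/N$. Otherwise it replaces $c$ by $0$.
\end{itemize}
Passing leaves $c$ unchanged, except that $c$ is reset to $0$ when a new era begins. Let $v$ be equal to $1$ at $\oplus$, to $-1$ at $\ominus$, and to $0$ elsewhere.

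\medskip\noindent\textbf{Step 3. The function $v$ is the $\theta$-uniform value.}

Only nonabsorbing initial states need to be considered. By never drawing, Player 2 keeps all payoffs nonpositive.

Fix $N_0$. Let Player 1 cancel at his first opportunity if the initial era is at least $N_0$, and pass in all other circumstances. The cancellation costs at most $1/N_0$. The initial colour affects a number of stages that is bounded in terms of $N_0$. Its cost therefore vanishes as $s\to\infty$, uniformly in the initial state.

Let $t_0$ be the initial date, so that date $t$ has weight $\theta^s_{t-t_0+1}$. For $t_l\ge t_0$, set
\[
P_l:=\sum_{t>t_l}\theta^s_{t-t_0+1},\qquad Q_l:=\sum_{i\ge l}\ \sum_{t\ge t_0}\theta^s_{t-t_0+1}\,f(t/n_i).
\]
Fix a strategy of Player 2. Let $p_l$ be the probability that he draws at date $t_l$, divided by $N^2$, where $N$ is the era of period $l$. Then $B\sum_lp_l\le1$, and the state $\oplus$ contributes $B\sum_lp_lP_l$ to the payoff. A draw returns the colour of a given period of its era with probability at most $1/N^2$. The drawn colours thus cost at most $\sum_lp_lQ_l$. It remains to show that
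\begin{equation}\label{fee}
\limsup_{s\to\infty}\ \sup_{t_0,\,l:\ t_l\ge t_0}(Q_l-BP_l)\le0 .
\end{equation}

Fix $\eps>0$ and $L$ with $\int_{1/L}^L\theta\ge1-\eps$. The stages outside $[s/L,Ls+1]$ weigh at most $\eps$. By (\ref{supp}), term $i$ of $Q_l$ involves only stages in $((i-1)t_i,t_{i+1}]$. For large $s$, at most one of these intervals meets $[s/L,Ls+1]$. Indeed, if two did, the smaller index $i$ would satisfy $t_{i+1}\ge s/L$ and $i\,t_{i+1}\le Ls+1$. This bounds $i$, and hence $s$.

If no interval meets it, then $Q_l\le\eps$. Suppose that the interval of index $i\ge l$ does. As $s\to\infty$, we then have, uniformly, $i\to\infty$ and
\[
t_0\le t_l\le t_i=o(s),\qquad t_0/n_i\le1/i\to0 .
\]
Thus $P_l=1-o(1)$. By the uniform continuity of $f$, term $i$ equals $\int f\,D_{s/n_i}\theta+o(1)$, so that $Q_l\le A+\eps+o(1)$. Since $A<B$, this proves (\ref{fee}).

\medskip\noindent\textbf{Step 4. There is no $\theta'$-uniform value.}

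By Lemma \ref{window}, a $\theta'$-uniform value would have to be $v$. Fix a strategy $\sigma$, the initial state $(1,0)$ and a large era $N$. Terms $o(1)$ refer to $N\to\infty$.

Choose $a\in\{1,\dots,N\}^R$ and $e\in\{1,\dots,N^2\}$ uniformly and independently. Let $l$ be the period of era $N$ with label $(a,e)$. For $0\le r\le R$, let $E_r$ be the set of dates of the periods of this era whose label begins with $a_1,\dots,a_r$. These are nested intervals that contain period $l$. Since the $a_r$ are nonzero, their first dates satisfy $b_0<\dots<b_R\le t_l$.

Let $\tau_a$ be the strategy that draws exactly at the dates $b_0,\dots,b_{R-1}$. Let $\tau_{a,e}$ do the same, except that it stops drawing once colour $e$ has appeared. We couple all these plays. View $\sigma$ as a random pure strategy, and sample in advance the outcome of the $r$-th draw for each $r$, and the outcome of a cancellation at each date.

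Consider first the play under $\tau_a$, which is independent of $e$. Let $\nu$ be the number of draws made, and $\pi$ the probability of reaching $\ominus$ by date $b_R$. The state $\oplus$ is reached with probability at most $\rho$. Hence $\Pb(\nu=R)\ge1-\rho-\pi$, and
\begin{equation}\label{xi}
\xi:=\E\nu/N^2\ge\rho(1-\rho-\pi)-o(1).
\end{equation}

Call the $r$-th draw \emph{good} if it takes place and
\begin{enumerate}[(i)]
\item it is not absorbing, and returns a colour that no earlier draw returned;
\item if Player 2 made no further draw, Player 1 would not cancel between this draw and the end of $E_r$.
\end{enumerate}
Given that the draw takes place, (i) fails with probability at most $\rho+N^{-2}$. If (i) holds and (ii) fails, consider the date of the first hypothetical cancellation. There are two cases.
\begin{itemize}
\item This date precedes $b_r$. Then the cancellation really occurs under $\tau_a$, between $b_{r-1}$ and $b_r$. The expected number of cancellations in the era is at most $N$, because each is absorbing with probability $1/N$.
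\item This date belongs to $E_r$. The play up to the $r$-th draw, and hence this date, depends on $a$ only through $a_1,\dots,a_{r-1}$. At most one value of $a_r$ places the date in $E_r$, so this case has probability at most $1/N$.
\end{itemize}
The expected number of good draws is therefore at least
\[
(1-\rho-N^{-2})\,\E\nu-N-R/N=\big((1-\rho)\xi-o(1)\big)N^2 .
\]

Now consider the play under $\tau_{a,e}$, evaluated with the density $\theta'$ and $s=n_l$.
\begin{itemize}
\item The state $\oplus$ is reached with probability at most $B\xi$. On the complementary event, all payoffs are nonpositive.
\item Good draws have distinct colours. So with probability at least $(1-\rho)\xi-o(1)$, $e$ is the colour of a good draw. The second coordinate of the state then equals $e$ throughout period $l$, and the total payoff is at most $-A'+o(1)$.
\item With probability at least $(1-\rho)\pi$, colour $e$ is never drawn and $\ominus$ is reached by date $b_R$. Since $b_R\le t_l=o(n_l)$, the total payoff is then at most $-1+o(1)$.
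\end{itemize}
These three events are disjoint. Put $\kappa:=(1-\rho)A'-B\in(0,1)$. Using (\ref{xi}) and $\kappa\rho\le1-\rho$, we bound the payoff, averaged over $(a,e)$, by
\[
-\kappa\xi-(1-\rho)\pi+o(1)\le-\kappa\rho(1-\rho)+o(1).
\]
Hence, for every $\sigma$, there are arbitrarily large $s$ and strategies $\tau$ with
\[
\gamma^{(1,0)}_{\theta',s}(\sigma,\tau)\le-\kappa\rho(1-\rho)/2 .
\]
Since $v(1,0)=0$, Theorem \ref{counter} follows.

\begin{remark}
The state space can be made compact metric, with continuous payoff and transition. Add a state for each $x\in[-1,0]$, with payoff $x$, in which Player 1 either passes and stays, or cancels and moves to the new state $0$. Let the original states be isolated, and let $(t,c)$ tend to $x$ when $t\to\infty$ and its payoff tends to $x$. The transition is continuous, because the absorption probabilities vanish in the limit, $f$ is uniformly continuous, and the payoff is zero at the dates $t_l$ and $t_l+1$ for $l\ge2$. The new states have uniform value $0$ and cannot be reached from the others, so the proof is unchanged.
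\end{remark}

\end{document}
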